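# POINTWISE ADAPTATION OF WAVELET THRESHOLDING: A PROOF BASED ON ONE EXPONENTIAL MOMENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fan, Hall, Martin and Patil (1993) studied thresholded wavelet estimators of an $r$-times differentiable density that contains finitely many short, high-frequency episodes. Under restrictions on the frequencies and on the finest resolution level, they showed that mean squared error at an episode of frequency $\omega$ is $O\{n^{-1}p+(\omega n^{-1}\log n)^{2r/(2r+1)}\}$, where $p$ is the primary resolution. We give a short, self-contained proof of their theorem, for the same range of parameters and every threshold constant $c\ge\sqrt6$. The threshold function is bounded by an exponential, whose expectation factorises over the sample. No tail probability, comparison estimator or oracle inequality is needed, and hard and soft thresholding are treated together. We also give a short proof of the companion result for kernel estimators whose empirical bandwidth is, with high enough probability, of the optimal order.

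AMS SUBJECT CLASSIFICATION. Primary 62G07, Secondary 62G20.

SHORT TITLE. Thresholding and one exponential moment.

## 1 Introduction

A thresholded wavelet estimator is tuned once for the whole curve, yet its accuracy at a point is governed by the roughness of the curve near that point. Fan, Hall, Martin and Patil (1993), henceforth FHMP, made this precise for densities of the form

$$f(x)=f_0(x)+\sum_{i=1}^N\gamma_i\{\omega_i(x-x_i)\}.\tag{1.1}$$

Here $f_0$ and the compactly supported functions $\gamma_i$ are fixed and have $r$ bounded derivatives, while the frequencies $\omega_i$ may grow with sample size as fast as $n^\varepsilon$, for some $\varepsilon<1$. Their main result is Theorem 2.1 of that report. It bounds the mean squared error at $x_j$ by a constant multiple of $n^{-1}p+(\omega_jn^{-1}\log n)^{2r/(2r+1)}$, for a suitable threshold $\delta$ and a wide range of truncation levels. Our purpose is to prove it more simply.

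The argument rests on the observation that, for $n\ge3$, both the hard and the soft threshold function satisfy

$$|T(y)|\le\delta\,n^{|y|/\delta-1}.\tag{1.2}$$

An empirical wavelet coefficient $\hat b$ is a sample mean, so $E\,n^{\pm2\hat b/\delta}$ is a product of $n$ equal factors. When the true coefficient is at most $\delta/6$ in absolute value, each factor is at most $1+n^{-1}\log n$. Hence $E\,T(\hat b)^2\le2\delta^2/n$. The remainder of the proof is Taylor's theorem and the summation of geometric series.

Section 2 states the wavelet theorem. Section 3 treats the kernel estimators with which FHMP compared it, and is not needed for the main result. Proofs are collected in Section 4.

Earlier arguments handle the threshold differently. FHMP introduce a second estimator, in which terms are selected by their true coefficients. They bound its bias and its variance, and then control its distance from the actual estimator by Bernstein's inequality and a sum over pairs of levels. (See also their 1999 paper; theorem numbers here refer to the 1993 report.) For global loss, Donoho, Johnstone, Kerkyacharian and Picard (1996) separate four cases, according to whether the true and empirical coefficients are large or small, and combine moment and large deviation inequalities.

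The most economical route known to us bounds the risk of each coefficient by an oracle inequality, in the manner of Donoho and Johnstone (1994), and adds the bounds by Minkowski's inequality. Cai (1999, 2003) obtains pointwise rates in Gaussian models this way; see Cai and Wang (2008) for a non-Gaussian problem. For densities the coefficient bound needs a separate proof. One may isolate the event of large noise by a deterministic inequality, as in Delyon and Juditsky (1996), bound the probability of that event, and then convert the probability into a truncated second moment. Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011) use Bernstein-type inequalities to obtain an oracle inequality for integrated loss with a sharp threshold constant.

We take from this literature the use of Minkowski's inequality and the division of levels at a critical resolution. What we change is the probabilistic part, where (1.2) replaces all three of the steps just listed. Exponential majorisation is itself the classical device of Bernstein and Chernoff. The saving comes from applying it to the threshold function, rather than to the indicator of an event.

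## 2 Thresholded wavelet estimators of a density

**2.1 Wavelet expansions.** Let $r\ge1$ be an integer. Let $\phi$ and $\psi$ be bounded functions vanishing outside $[-A,A]$, with $\int u^i\psi(u)\,du=0$ for $0\le i<r$. Given $p>0$, write $p_k=p2^k$ and

$$\phi_\ell(x)=p^{1/2}\phi(px-\ell),\qquad\psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx-\ell),\qquad k\ge0,\ \ell\in\mathbb Z.$$

We suppose that these functions form an orthonormal basis of $L^2(\mathbb R)$. With $b_\ell=\int f\phi_\ell$ and $b_{k\ell}=\int f\psi_{k\ell}$,

$$f(x)=\sum_\ell b_\ell\phi_\ell(x)+\sum_{k=0}^\infty\sum_\ell b_{k\ell}\psi_{k\ell}(x).\tag{2.1}$$

As in FHMP, (2.1) is understood to hold pointwise. This convention excludes arbitrary alteration of $\phi$ and $\psi$ on null sets. It is automatic for the densities below when $\phi$ and $\psi$ are both right-continuous, or both left-continuous. Indeed, Taylor's theorem gives $\sup_\ell|b_{k\ell}|=O(p_k^{-r-1/2})$ for each such $f$, so the series converges uniformly. Its sum is then continuous from one side and equals $f$ almost everywhere, hence everywhere.

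**2.2 The estimator.** Let $X,X_1,\dots,X_n$ be independent with density $f$, and put $\hat b_\ell=n^{-1}\sum_i\phi_\ell(X_i)$ and $\hat b_{k\ell}=n^{-1}\sum_i\psi_{k\ell}(X_i)$. For $\delta>0$, let $T$ be any measurable function such that

$$|T(y)-y|\le\delta,\qquad|T(y)|\le|y|\,I(|y|\ge\delta).\tag{2.2}$$

Examples are the hard rule $yI(|y|\ge\delta)$ and the soft rule $\operatorname{sgn}(y)(|y|-\delta)_+$. Define

$$\hat f(x)=\sum_\ell\hat b_\ell\phi_\ell(x)+\sum_{k=0}^{q-1}\sum_\ell T(\hat b_{k\ell})\psi_{k\ell}(x).\tag{2.3}$$

(Formula (2.8) of FHMP prints the upper limit as $\infty$, but their theorem and its proof concern the truncated series (2.3).)

**2.3 Pointwise convergence rates.** We assume that $f$ is a density of the form (1.1), in which:

1. $f_0$ is a fixed, bounded density with a bounded $r$'th derivative;
2. each $\gamma_i$ is fixed, vanishes outside $[-B,B]$, integrates to zero and has a bounded $r$'th derivative;
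3. $x_1,\dots,x_N$ are fixed and distinct, and $\omega_1,\dots,\omega_N\ge1$ may depend on $n$.

To cover points away from the episodes, fix any $x_0\notin\{x_1,\dots,x_N\}$ and any $\omega_0>0$.

**Theorem 2.1** (FHMP). *Assume the conditions above, and let $\delta=c(\|f\|_\infty n^{-1}\log n)^{1/2}$ for a constant $c\ge\sqrt6$. Suppose that $\max_j\omega_j=O(n^\varepsilon)$, where $0<\varepsilon<1$. Let $0<\eta_1\le\eta_2\to0$, with $\eta_1^{-1}(n^{-1+\varepsilon}\log n)^{2r/(2r+1)}$ bounded. Then for $0\le j\le N$,*

$$E\{\hat f(x_j)-f(x_j)\}^2=O\{n^{-1}p+(\omega_jn^{-1}\log n)^{2r/(2r+1)}\},\tag{2.4}$$

*uniformly in $p>0$ and integers $q\ge0$ such that $\eta_1\le n^{-1}p2^q\log n\le\eta_2$.*

FHMP also ask that $p$ be bounded away from zero and that $\phi$ have vanishing moments. We use neither condition. A remark after the proof shows that $c^2>4r/(2r+1)$ suffices, so that $c=\sqrt2$ serves for every $r$.

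The second term in (2.4) may be read as follows. Let $p_*$ be the resolution at which Taylor's bound for the coefficients near $x_j$ falls to $\delta/6$. Below $p_*$, each coefficient is estimated with error of order $\delta$. Above $p_*$, its estimate is essentially zero, and the error is the coefficient itself. Both sets of errors contribute geometrically less as the level moves away from $p_*$, so the total squared error is of order $\delta^2p_*$.

## 3 Kernel estimators with empirical local bandwidths

Let $K$ be of bounded variation and vanish outside $[-A,A]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<r$. Put

$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\}.$$

We write $a_n\asymp a_n'$ when $a_n/a_n'$ is bounded away from zero and infinity.

**Theorem 3.1.** *Let $f$ satisfy conditions 1–3 of subsection 2.3, and fix $0\le j\le N$. Let $h_0\asymp(n\omega_j^{2r})^{-1/(2r+1)}$ be nonrandom. Suppose that the empirical bandwidth $\hat h$ satisfies $\beta_n\le\hat h\le C$ almost surely, for constants $\beta_n>0$ and a fixed $C$, and that*

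$$P\{\hat h\notin[h_0/2,\,2h_0]\}=O(\beta_n^2\,n^{-2r/(2r+1)}).\tag{3.1}$$

*Then $E\{\hat f_{\hat h}(x_j)-f(x_j)\}^2=O\{(\omega_jn^{-1})^{2r/(2r+1)}\}$.*

In Theorem 4.1 of FHMP, $h_0$ is a constant multiple of $[f(x_j)/\{nf^{(r)}(x_j)^2\}]^{1/(2r+1)}$. This has the order required above exactly when $f^{(r)}(x_j)^2/f(x_j)\asymp\omega_j^{2r}$. Their proof uses that order tacitly, and we have made it a hypothesis. On the other hand, we place no upper bound on $\omega_j$, and $\hat h$ need only be correct to within a factor of two, rather than to a relative error of order $1/\log n$.

FHMP use the Komlós–Major–Tusnády approximation and a modulus of continuity for the Brownian bridge. We use instead a classical martingale of the empirical distribution function (see Shorack and Wellner, 1986). General uniform-in-bandwidth theory is developed by Einmahl and Mason (2005).

## 4 Proofs

Write $M=\|f\|_\infty$, and $\|Y\|_2=(EY^2)^{1/2}$ for a random variable $Y$. The positive constants $C_1,C_2,\dots$, the implied constants, and the meaning of "large $n$" do not depend on $p$ or $q$.

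We need two properties of model (1.1). For a fixed $\rho>0$,

$$M\asymp1,\qquad|f^{(r)}(y)|\le C_1\omega_j^r\quad\text{when }|y-x_j|<\rho.\tag{4.1}$$

Clearly $M$ is bounded above. It is bounded below because a sufficiently long fixed interval contains every episode, and so has the same positive mass under $f$ as under $f_0$. For the second property, let $2\rho$ be the least distance between the points $x_0,\dots,x_N$. An episode with index $i\ne j$ vanishes on $|y-x_j|<\rho$ unless $\omega_i\le B/\rho$, and in that case its $r$'th derivative is bounded by a constant.

**Proof of Theorem 2.1.** We begin with a single coefficient.

**Lemma 4.1.** *Let $n\ge3$, and let $\delta$ be as in Theorem 2.1. Suppose $\int g^2=1$, and put $b=Eg(X)$ and $\hat b=n^{-1}\sum_ig(X_i)$.*

*(a) We have $\|\hat b-b\|_2\le(M/n)^{1/2}$ and $\|T(\hat b)-b\|_2\le2\delta$.*

*(b) If $|b|\le\delta/6$ and $\|g\|_\infty^2\le Mn/\log n$, then $E\,T(\hat b)^2\le2\delta^2/n$.*

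**Proof of Lemma 4.1.** Part (a) follows from $Eg(X)^2\le M$, $(M/n)^{1/2}\le\delta$ and $|T(y)-y|\le\delta$.

For (b), note that $u\le e^{u-1}\le n^{u-1}$ when $u\ge1$. Taking $u=|y|/\delta$ and using (2.2) gives (1.2), and therefore

$$T(y)^2\le\delta^2n^{-2}\big(n^{2y/\delta}+n^{-2y/\delta}\big).\tag{4.2}$$

For either choice of sign, let $U=\pm2g(X)(\log n)/(n\delta)$. Then

$$|U|\le\frac2c\le1,\qquad EU\le\frac{\log n}{3n},\qquad EU^2\le\frac{4\log n}{c^2n}\le\frac{2\log n}{3n}.$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, independence yields

$$E\,n^{\pm2\hat b/\delta}=(Ee^U)^n\le(1+n^{-1}\log n)^n\le n.$$

Now put $y=\hat b$ in (4.2) and take expectations. □

Turning to the theorem, write $x=x_j$ and $\omega=\omega_j$. At each level, at most $2A+1$ basis functions are nonzero at $x$, so

$$\sum_\ell|\phi_\ell(x)|\le C_2p^{1/2},\qquad\sum_\ell|\psi_{k\ell}(x)|\le C_2p_k^{1/2}.\tag{4.3}$$

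We consider only those $(k,\ell)$ with $\psi_{k\ell}(x)\ne0$. Such a function vanishes outside $|y-x|\le2A/p_k$, and is orthogonal to the Taylor polynomial of $f$ at $x$ of degree $r-1$. Also $\int|\psi_{k\ell}|=p_k^{-1/2}\int|\psi|$. Hence by (4.1), with $L=C_3\omega^r$,

$$|b_{k\ell}|\le Lp_k^{-r-1/2}\qquad\text{whenever }p_k>2A/\rho.\tag{4.4}$$

Define $p_*$ by $Lp_*^{-r-1/2}=\delta/6$, so that $p_*\asymp(\omega^{2r}n/\log n)^{1/(2r+1)}\to\infty$. The conditions on $\eta_1$ and $\omega$ give

$$p_q\ge\eta_1n/\log n\ge C_4(n^{2r\varepsilon}\,n/\log n)^{1/(2r+1)}\ge C_5p_*,$$

where we may take $C_5\le1$. For large $n$, (4.4) applies whenever $p_k\ge C_5p_*$. Moreover, for large $n$ and all $k<q$,

$$\|\psi_{k\ell}\|_\infty^2\le\|\psi\|_\infty^2\,\eta_2n/\log n\le Mn/\log n.$$

Subtract (2.1) from (2.3). The coefficient of $\phi_\ell(x)$ in the difference has norm at most $(M/n)^{1/2}$. The coefficient of $\psi_{k\ell}(x)$ has norm at most

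- $2\delta$, if $k<q$ and $p_k<p_*$, by Lemma 4.1(a);
- $|b_{k\ell}|+\delta(2/n)^{1/2}$, if $k<q$ and $p_k\ge p_*$, by Lemma 4.1(b), since then $|b_{k\ell}|\le\delta/6$;
- $|b_{k\ell}|$, if $k\ge q$.

By Minkowski's inequality, (4.3) and (4.4),

$$C_2^{-1}\|\hat f(x)-f(x)\|_2\le\Big(\frac{Mp}n\Big)^{1/2}+2\delta\sum_{p_k<p_*}p_k^{1/2}+L\sum_{p_k\ge C_5p_*}p_k^{-r}+\delta\Big(\frac2n\Big)^{1/2}\sum_{k<q}p_k^{1/2}.\tag{4.5}$$

The sums are geometric, so the last three terms are $O(\delta p_*^{1/2})$, $O(Lp_*^{-r})$ and $O\{\delta(p_q/n)^{1/2}\}$, respectively. Each is $O(\delta p_*^{1/2})$, because $Lp_*^{-r}=\delta p_*^{1/2}/6$ and $p_q/n\le1\le p_*$ for large $n$. Finally, $\delta^2p_*\asymp(\omega n^{-1}\log n)^{2r/(2r+1)}$, which proves (2.4). □

**Remark (smaller threshold constants).** Suppose only that $c^2>4r/(2r+1)$, and choose $\theta>0$ with $c^2(\tfrac12-2\theta)\ge2r/(2r+1)$. Lemma 4.1(a) is unaffected. Once $c^2\log n\ge2$, the argument for (4.2) gives $T(y)^2\le\delta^2n^{c^2(|y|/\delta-1)}$.

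Take $g=\psi_{k\ell}$ with $k<q$, and $U=\pm c^2g(X)(\log n)/(n\delta)$. Then $|U|=O(\eta_2^{1/2})$ uniformly, so $e^U\le1+U+(\tfrac12+\theta)U^2$ for large $n$. If $|b|\le\theta\delta$, then $EU\le\theta c^2n^{-1}\log n$ and $EU^2\le c^2n^{-1}\log n$. Consequently

$$E\,T(\hat b)^2\le2\delta^2n^{-c^2(1/2-2\theta)}\le2\delta^2n^{-2r/(2r+1)}.$$

Define $p_*$ with $\theta\delta$ in place of $\delta/6$. The last term of (4.5) becomes $O(\delta p_q^{1/2}n^{-r/(2r+1)})=o(n^{-r/(2r+1)})$, and the other terms keep their orders. Thus (2.4) still holds.

**Proof of Theorem 3.1.** Write $x=x_j$ and $[w,w']=[x-2Ah_0,\,x+2Ah_0]$. Let $\nu$ be the empirical measure minus the distribution of $X$. For $w\le t\le w'$ put $G(t)=P(w\le X\le t)$, and let $S=\sup_t|\nu[w,t]|$. Since $h_0\to0$ and $G(w')=O(h_0)$, we may assume that $G(w')\le\frac12$ and $2Ah_0<\rho$.

For $s\le t$, the probability that $X\notin[w,t]$, given $X\notin[w,s]$, is $\{1-G(t)\}/\{1-G(s)\}$. Hence $I(X\notin[w,t])/\{1-G(t)\}$ is a right-continuous martingale in $t$. Averaging over the sample and subtracting from 1 shows that $Z_t=\nu[w,t]/\{1-G(t)\}$ is one too. Doob's inequality, $E\sup_tZ_t^2\le4EZ_{w'}^2$, now gives

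$$ES^2\le\frac{4G(w')}{n\{1-G(w')\}}=O(h_0/n).\tag{4.6}$$

Write $K=K_1-K_2$, where each $K_i$ is nondecreasing with values in $[0,V]$, and $V$ is the total variation of $K$. Then

$$K_i\{(x-y)/h\}=\int_0^VI[K_i\{(x-y)/h\}>v]\,dv.$$

As a function of $y\in[w,w']$, each indicator is that of an initial segment of $[w,w']$, whose $\nu$-measure is at most $S$ in absolute value. For $h\le2h_0$, $K\{(x-y)/h\}$ vanishes outside $[w,w']$. So, with $\mu(h)=E\hat f_h(x)$, we have for all $h\in[h_0/2,2h_0]$

$$|\hat f_h(x)-\mu(h)|\le4VS/h_0,\qquad|\mu(h)-f(x)|\le C_6\omega_j^rh_0^r,$$

the second bound following from Taylor's theorem and (4.1).

By (4.6), the event $\hat h\in[h_0/2,2h_0]$ therefore contributes

$$O\{(nh_0)^{-1}+(\omega_jh_0)^{2r}\}=O\{(\omega_jn^{-1})^{2r/(2r+1)}\}$$

to the mean squared error. On the complementary event the error is at most $\|K\|_\infty\beta_n^{-1}+M=O(\beta_n^{-1})$, and by (3.1) the contribution is $O(n^{-2r/(2r+1)})$. □
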